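# Sharp limits on the efficiency of the entropic likelihood on Yule trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic likelihood of Penn et al. (2025) makes Bayesian phylogenetics feasible for whole genomes by applying balanced minimum evolution (BME) to transformed distances. We determine what this costs in sites. We use the model from which that likelihood is derived: a clock-like Yule tree with branching rate $\theta$, and a known reversible substitution process with rate $K$. We measure the posterior error on a branch near the root, letting the number of sites tend to infinity first.

Under the Jukes–Cantor model, as the tree grows, the entropic posterior needs a bounded multiple of the sites needed by the exact posterior if and only if $K/\theta<3/16$. Between $3/16$ and $3/8$, the multiple has order $\bar n^{16K/(3\theta)-1}$, where $\bar n$ is the expected number of taxa. No other smooth increasing pairwise distance and no linear recalibration removes this loss, although average-linkage clustering avoids it. For every reversible model with positive rates, the threshold is exactly half the Kesten–Stigum rate.

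A second loss arises in the limit used to justify the method. With $\bar n$ fixed and $K/\theta\to0$, the multiple diverges like $(\theta/K)/\log^2(\theta/K)$, while for plain BME it stays bounded.

**Keywords:** balanced minimum evolution, Bayesian inference, asymptotic efficiency, Yule process

## Introduction

Every evaluation of the likelihood of Felsenstein (1981) passes over all site patterns, which makes Bayesian inference expensive for long alignments. Penn et al. (2025) replace it with an *entropic likelihood*. They transform each pairwise distance into an expected entropy under a branching process, and score trees with the balanced weights of Pauplin (2000). They show that the transformation is nearly linear when $K/\theta$ is small, and they calibrate the score against Felsenstein's likelihood by regression. In their simulations the two criteria have similar accuracy over a wide range of rates. They give no asymptotic comparison of the two posteriors.

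Earlier theory gives some reason for optimism. BME is consistent (Desper and Gascuel, 2004). The poor behaviour of neighbour joining found by Lacey and Chang (2006) concerns caterpillar trees, which are far less balanced than Yule trees. Most relevantly, Roch (2009, 2010) showed that averaging distances implicitly reconstructs ancestral sequences. When all branches are uniformly shorter than the Kesten–Stigum length, weights that halve at every node give ancestral estimates of bounded variance (Roch, 2009, Lemma 4). These are the weights of BME. On the other hand, Waddell et al. (2011) observed that the variances implicit in BME can fit real data poorly.

On Yule trees, sharp thresholds are known for the different problem of estimating the root state. Under the two-state symmetric model, the critical value of $\theta/K$ is 6 for parsimony (Gascuel and Steel, 2010). It is 4 for majority rule, which is optimal (Mossel and Steel, 2014).

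Here we find the threshold for inferring a deep branch with balanced weights. It is $\theta/K=8$ for two symmetric states and $\theta/K=16/3$ for the Jukes–Cantor model. Thus the optimality of halving weights on regular trees fails on Yule trees, by a factor of exactly two in the rate. Our lower bound covers every smooth increasing pairwise distance, and the entropic likelihood attains it. We also show that near-linearity of the entropic distance does not make it statistically equivalent to BME. For a fixed expected number of taxa, its relative efficiency tends to zero with $K/\theta$. Throughout, the tree is clock-like, all sites share one rate, and the limit of long alignments is taken first.

## Materials and Methods

### Notation and Preliminaries

The true tree $\mathcal T$ starts from a root with two lineages. Each lineage splits at rate $\theta$ until time $T$, and the leaves are labelled uniformly at random. We assume $\theta T\ge1$. The number of leaves $n$ has mean $\bar n=2e^{\theta T}$.

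The $N$ sites evolve independently under a stationary reversible rate matrix $Q$ on $q\ge2$ states, with positive off-diagonal entries. We treat $Q$, $\theta$ and $T$ as known. Table 1 lists the remaining notation.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $\pi$, $P(t)$ | Stationary distribution and transition matrix |
| $K$ | Substitution rate $\sum_{a\ne b}\pi_aQ_{ab}$ |
| $\lambda$ | Smallest positive eigenvalue of $-Q$, equal to $4K/3$ under Jukes–Cantor |
| $d_{ij}$ | Distance, in time, between taxa $i$ and $j$ in $\mathcal T$ |
| $e_{ij}$ | Number of edges between $i$ and $j$ in an unrooted binary topology $\mathcal U$ |
| $\hat F^{ij}$ | Observed $q\times q$ frequency table of taxa $i$ and $j$ |
| $F(d)$ | Its expectation at distance $d$, with entries $\pi_aP_{ab}(d)$ |
| $S(t)$ | Entropy $-\sum_{a,b}\pi_aP_{ab}(t)\log P_{ab}(t)$ |

We write $\Pi_F$ for the exact posterior, obtained from the Yule prior and Felsenstein's likelihood. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constant factors.

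### Motivation: Posteriors with balanced weights

The entropic likelihood might be improved by changing the distance estimator, the transformation or the calibration. To cover all three, we define a *balanced posterior* to be

$$\Pi(\mathcal U)\propto e^{-\beta L(\mathcal U)},\qquad L(\mathcal U)=\sum_{i\ne j}2^{-e_{ij}}\,\Phi(\hat F^{ij}).\tag{1}$$

The real function $\Phi$ must be *admissible*. This means that it is invariant under transposition and that, for $0<d\le2T$, it is continuously differentiable near $F(d)$ and $\phi(d):=\Phi(F(d))$ satisfies $\phi'(d)>0$. Examples are the Hamming, LogDet and maximum likelihood distances, and their smooth transformations with positive derivative.

The scale $\beta$ may depend on the data, provided that it exceeds some deterministic sequence tending to infinity with $N$. We allow $\beta=\infty$, which selects a shortest tree.

Let $\hat d(\hat F)$ be the smallest maximiser of $\sum_{a,b}\hat F_{ab}\log F_{ab}(d)$ on $[0,3T]$. The upper limit only serves to keep saturated distances finite. The *BME posterior* $\Pi_B$ takes $\Phi=\hat d$. The *entropic posterior* $\Pi_S$ of Penn et al. takes $\Phi=2h(\hat d/2)$, where

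$$h(z)=\int_0^z\Big[e^{-\theta t}\big(S'(t)+\theta S(t)\big)+\int_0^t\theta^2S(s)e^{-\theta s}\,ds\Big]dt.\tag{2}$$

Both use $\beta=mN$. The calibration slope $m$ is arbitrary, provided that it is bounded below by a positive constant.

### Derivation: Counting the sites needed for a deep branch

Choose one of the two root branches at random, and then one of its two daughter branches. This is the *target branch*. For any rule $\Pi$ that turns an alignment into a distribution on topologies, let

$$\mathcal E_N(\Pi)=\mathbb E\big[\Pi(\text{topologies lacking the split of the target branch})\big].$$

The expectation is over the tree and the alignment. No error is counted if the target branch is absent or pendant. Define the *error constant*

$$\mathcal C(\Pi)=\liminf_{N\to\infty}\sqrt N\,\mathcal E_N(\Pi),$$

and write $\mathcal C_F,\mathcal C_B,\mathcal C_S$ for its values at our three posteriors. All our upper bounds also hold for the upper limit.

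An error of $\mathcal C/\sqrt N$ falls to $\varepsilon$ at $N=(\mathcal C/\varepsilon)^2$. We therefore measure the cost in sites by

$$R=(\mathcal C_S/\mathcal C_F)^2.$$

### Justification: Where the two losses come from

We give the ideas here and the proofs in the Appendix. For long alignments, errors occur when the target branch is very short. The score (1) then compares weighted mean distances between the four surrounding subtrees.

A substitution at time $t$ below the branch contributes variance proportional to $e^{2\lambda t}$ times the squared weight of its lineage. A branching event halves the total squared balanced weight of a lineage, so the sum of squared weights has mean $e^{-\theta t/2}$. With equal weights on the leaves, this sum decays at the faster exponential rate $\theta$. The variance therefore stays bounded for $\lambda<\theta/4$ in the first case, and for $\lambda<\theta/2$ in the second. The latter is the Kesten–Stigum condition.

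The second loss has a different cause. Plain BME uses the four-point contrast, in which a single substitution away from the short branch cancels. Its leading noise at low rates comes from sites that change twice. The entropic transformation gives the terms of this contrast slightly different slopes, so single substitutions no longer cancel. The slopes differ by a proportion of order $1/\log(\theta/K)$, but single substitutions outnumber double ones by a factor of order $\theta/K$.

## Results and discussion

### A threshold at half the Kesten–Stigum rate

Theorem A.1 gives the behaviour of $R$ when $Q$ and $\theta$ are fixed and the tree grows (Table 2).

**Table 2.** Sites needed by the entropic posterior, relative to the exact posterior, as $\bar n\to\infty$.

| $\lambda/\theta$ | Jukes–Cantor $K/\theta$ | $R$ |
|---|---|---|
| below $1/4$ | below $3/16$ | $\asymp1$ |
| $1/4$ | $3/16$ | $\asymp\log^2\bar n$ |
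| between $1/4$ and $1/2$ | between $3/16$ and $3/8$ | $\asymp\bar n^{4\lambda/\theta-1}$ |
| $1/2$ | $3/8$ | $\bar n/\log^2\bar n\lesssim R\lesssim\bar n$ |
| above $1/2$ | above $3/8$ | $\gtrsim\bar n$ |

For the two-state symmetric model the last row is sharp, with $R\asymp\bar n$.

Each lower bound holds for every balanced posterior, with a constant that does not depend on $\Phi$ or $\beta$. Our upper bound on $\mathcal C_F$ comes from average-linkage clustering, which uses only pairwise comparisons. The loss in Table 2 is therefore caused by the balanced weights: the missing information is present in the pairwise data.

Under Jukes–Cantor, the threshold corresponds to a root-to-tip divergence of $\frac3{16}\log(\bar n/2)$ substitutions per site. This is about $0.60$ for 50 taxa and $0.98$ for 363 taxa.

### A loss of efficiency at low rates

Now fix $\theta T$ and $Q/K$, and let $K/\theta\to0$. Theorem A.2 shows that

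$$R\asymp\frac{\theta/K}{\log^2(\theta/K)},\qquad\text{while}\qquad\mathcal C_B\asymp\mathcal C_F\asymp1.$$

This is the limit in which Penn et al. bound the relative error of a linear approximation to the entropic distance by $O(1/\log(\theta/K))$. That small nonlinearity costs an unbounded factor in sites. They mention calibrating plain BME as an approximation to their method. In this limit, it is the more efficient of the two.

### Other branch-length distributions

Penn et al. also allow non-exponential branch lengths. Proposition A.3 treats every branch-length density with finite mean. There is always an interval of rates on which balanced posteriors are worse than average linkage by an unbounded factor. This comparison is conditional on the tree surrounding the short branch.

### Conclusions

In its own model, the entropic likelihood resolves a deep branch within a constant factor of Felsenstein's likelihood, uniformly in tree size, exactly when $\lambda<\theta/4$. The factor is not uniform as the rate tends to zero. Dropping the entropic transformation cures the low-rate loss. No choice within the family (1) cures the high-rate loss.

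We have not determined how large $N$ must be for these limits to apply. Nor have we treated rate variation, or errors averaged over all branches. The results therefore do not contradict the simulations or the avian analysis of Penn et al.

## Appendix: Supplementary Information

### Setup

Rescale time so that $\theta=1$ and $T\ge1$. Put $J_t(a)=1+\int_0^te^{as}ds$. Let $\psi_0=1,\psi_1,\dots,\psi_{q-1}$ be orthonormal eigenfunctions of $-Q$ in $L^2(\pi)$, with eigenvalues $0=\lambda_0<\lambda=\lambda_1\le\dots\le\lambda_{q-1}$. Then

$$F_{ab}(d)=\pi_a\pi_b\sum_ke^{-\lambda_kd}\psi_k(a)\psi_k(b).\tag{3}$$

**Trichotomies.** A *trichotomy* $\tau$ is a clock tree of height $T$ that is binary except at one node $v$. This node has height $H$ and three descendant subtrees $A,B,C$, each of which includes its stem. The rest of the tree is $D$. We form $\tau_x$ by inserting a branch of length $x$ above $A\cup B$, moving $A$ and $B$ down by $x$, and cutting the tree at time $T$.

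Index the branches of $\mathcal T$ by non-empty binary words $u$, with independent standard exponential lifetimes $\xi_u$. The target branch is $00$. If $u$ begins before $T$, setting $\xi_u=0$ gives a trichotomy $\tau^u$, which is independent of $\xi_u$. Let $n_u$ be its number of leaves. Whenever $u$ is internal, $\mathcal T=(\tau^u)_{\xi_u}$ and $n\le n_u$. Functions of $\tau^u$ are taken to be zero if $u$ does not begin before $T$.

**Weights.** Take a subtree of height $H$, including its stem, with non-negative leaf weights summing to one. The weight of a lineage is the total weight of its leaves. Let $Z_t$ be the sum of the squared weights of the lineages at time $t$ after the top of the stem, and put

$$V=\int_0^He^{2\lambda t}Z_t\,dt.$$

By default we use the balanced weights $w_i=2^{-k_i}$, where $k_i$ counts the branching nodes of the unrooted tree strictly between $v$ and $i$. They sum to one on each of $A,B,C,D$. A tilde, as in $\tilde V$, indicates equal weights.

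**Local error constants.** Let $g_d(a,b)$ be the gradient of $\Phi$ at $F(d)$, which is defined up to an additive constant. Let $(X_i)$ be the states at one site on $\tau$. When $v$ is not the root, put

$$Y_{AB}=\sum_{i\in A,\,j\in B}w_iw_j\,g_{d_{ij}}(X_i,X_j),$$

and similarly for the other pairs. Define

$$(G_1,G_2,G_3)=\frac{(Y_{AB}+Y_{CD},\ Y_{AC}+Y_{BD},\ Y_{BC}+Y_{AD})}{2\phi'(2H)},\qquad\rho(\tau)=\frac1{\sqrt{8\pi}}\sum_{k<l}\operatorname{sd}(G_k-G_l).\tag{4}$$

We write $\rho_S$ and $\rho_B$ for the entropic and BME cases.

*Average linkage* repeatedly merges the two clusters with the largest mean similarity. The similarity of $i$ and $j$ is the mean over sites of $\psi_1(X_i)\psi_1(X_j)$, which has expectation $e^{-\lambda d_{ij}}$. We define $\tilde\rho(\tau)$ by the second formula in (4), using

$$(G_1,G_2,G_3)=\frac{e^{2\lambda H}}{2\lambda}\big(\tilde\Psi^A\tilde\Psi^B,\ \tilde\Psi^A\tilde\Psi^C,\ \tilde\Psi^B\tilde\Psi^C\big).$$

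Here $\tilde\Psi^A$ is the mean of $\psi_1(X_i)$ over $i\in A$, and $v$ may be the root.

### The threshold for balanced weights

**Theorem A.1.** *Let $\theta=1$. The following hold for all $T\ge1$, with constants depending only on $Q$.*

*(a) Every balanced posterior has $\mathcal C(\Pi)\gtrsim J_T(2\lambda-\frac12)$.*

*(b) Both $\mathcal C_S$ and $\mathcal C_B$ are $\lesssim J_T(2\lambda-\frac12)$.*

*(c) We have $1\lesssim\mathcal C_F\lesssim J_T(2\lambda-1)$. Average linkage satisfies the same upper bound.*

*(d) For the two-state symmetric model, $\mathcal C_F\gtrsim e^{(2\lambda-1)T}$.*

Table 2 follows on substituting $\bar n=2e^T$.

**Proof:** Abbreviate $J_t=J_t(2\lambda-\frac12)$. Given $\xi_0=s<T$, the parts $A,B,C$ of $\tau^{00}$ are independent Yule subtrees of height $H=T-s$. The subtree carrying the leaves of $D$ hangs from the root, has height $T$, and is independent of them.

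(a) Lemmas A.7, A.8(i) and A.9 give, in turn,

$$\mathcal C(\Pi)\ge\tfrac12\mathbb E\rho(\tau^{00})\gtrsim\mathbb E\big[\sqrt{V_AV_B};\ \xi_0\le\tfrac12\big]\gtrsim\int_0^{1/2}e^{-s}(J_{T-s}-1)\,ds\gtrsim J_T.$$

(b) Form the variables $Y$ using $\Phi=\hat d$. For BME, each $G_k$ has the form $\frac12(Y_{AB}+Y_{CD})$. For the entropic posterior, the chain rule changes this to

$$\tfrac12\Big(Y_{AB}+\frac{h'(T)}{h'(H)}Y_{CD}\Big).\tag{5}$$

The ratio is bounded, by Lemma A.4(i). Lemma A.8(ii) bounds $\mathbb EY_{AB}^2$. It also applies to $Y_{CD}$ once the stem of $C$ is extended by $s$ to the root, which multiplies $1+V_C$ by $O(e^{2\lambda s})$. Independence, Jensen's inequality and Lemma A.9 now give

$$\mathbb E[\rho(\tau^{00})\mid\xi_0=s]\lesssim J_{T-s}+\big(e^{2\lambda s}J_{T-s}J_T\big)^{1/2}.$$

We have $e^{2\lambda s}J_{T-s}\lesssim e^{s/2}J_T$. This is immediate for $\lambda\le\frac14$, and otherwise follows from $J_t\asymp e^{(2\lambda-1/2)t}$. The conditional expectation is thus $O(e^{s/4}J_T)$. Integrate against $e^{-s}$ and apply Lemma A.7.

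(c) For $|u|\le2$, the parts $A,B,C$ of $\tau^u$ are, given $H$, independent Yule subtrees of height $H\le T$. Lemmas A.8(iii) and A.9 give $\mathbb E\tilde\rho(\tau^u)\lesssim J_T(2\lambda-1)$. By Lemma A.7, for large $N$, average linkage recovers all clades of these six branches except with probability $O(J_T(2\lambda-1)/\sqrt N)$.

A rooted binary tree containing these clades has the same first two levels as $\mathcal T$. Apply Lemma A.10(i) to the set of clades in these two levels to obtain the upper bound on $\mathcal C_F$.

The lower bound in (c), and part (d), are Lemma A.10(ii) and (iii). ∎

### The low-rate limit

**Theorem A.2.** *Let $\theta=1$, fix $T\ge1$ and $Q/K$, and let $K\to0$. There is a constant $\kappa\in(0,\infty)$, depending only on $T$, such that*

$$\mathcal C_S\sim\frac{\kappa}{\sqrt K\log(1/K)},\qquad\mathcal C_B\asymp\mathcal C_F\asymp1.$$

*The upper bounds for $\Pi_B$ and $\Pi_F$ hold even when every wrong topology counts as an error.*

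**Proof:** Form the variables $Y$ using $\Phi=\hat d$. By Lemma A.5(ii),

$$Y_{AB}=K^{-1}M_{AB}+O(1),\qquad M_{AB}=\sum_{i\in A,\,j\in B}w_iw_j\mathbf 1\{X_i\ne X_j\}.\tag{6}$$

Suppose a site on $\tau^u$ has exactly one substitution. It lies in one of the four parts, and separates leaves of some total weight $w$ from $v$. Then $M$ equals $w$ for the three pairs involving that part, and zero for the others. So the sums $M_{AB}+M_{CD}$, $M_{AC}+M_{BD}$ and $M_{BC}+M_{AD}$ agree unless there are at least two substitutions.

The tree has length at most $Tn_u$, so two or more substitutions have probability $O(K^2n_u^2)$. Hence $\rho_B(\tau^u)\lesssim n_u$, uniformly in $K$. By Lemma A.7, the error constant of $\Pi_B$ for the whole topology is bounded. Lemma A.10(i), applied to a draw from $\Pi_B$, gives the same for $\Pi_F$. Both lower bounds follow from Lemma A.10(ii).

Now consider the entropic posterior on $\tau^{00}$, and put $\delta=1-h'(T)/h'(H)$. By (5), its contrast $G_1-G_2$ is the BME contrast plus $\frac\delta2(Y_{BD}-Y_{CD})$. Thus

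$$\operatorname{sd}(G_1-G_2)=\tfrac12|\delta|\operatorname{sd}(Y_{BD}-Y_{CD})+O(n_{00}).$$

The variable $Y_{BD}-Y_{CD}$ has mean zero. A single substitution on a lineage of weight $w$ makes $M_{BD}-M_{CD}$ equal to $w$ if it lies in $B$, to $-w$ if it lies in $C$, and to zero otherwise. Hence (6) gives

$$K\operatorname{Var}(Y_{BD}-Y_{CD})\to\int_0^H(Z_t^B+Z_t^C)\,dt.$$

The left side is bounded uniformly over trees, since any two leaves differ with probability at most $2KT$.

By Lemma A.4(ii), $\delta\log(1/K)\to\int_H^Te^{-t}t^{-1}dt$, and $0\le\delta\log(1/K)\lesssim\log(T/H)$ for small $K$. This bound is integrable over $H=T-\xi_0$. Lemma A.7, dominated convergence and the symmetry of $A,B,C$ give the result, with

$$\kappa=\frac3{2\sqrt{8\pi}}\,\mathbb E\Big[\Big(\int_0^H(Z^B_t+Z^C_t)\,dt\Big)^{1/2}\int_H^T\frac{e^{-t}}t\,dt;\ \xi_0<T\Big].\qquad∎$$

### General branching processes

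**Proposition A.3.** *Let the lifetimes $\xi$ have any density with finite mean $\mu$, and define $\alpha$ by $2\mathbb Ee^{-\alpha\xi}=1$. Then $(\log2)/\mu<\alpha$. Suppose that $2\lambda$ lies strictly between these two numbers. Let $\tau$ have independent subtrees $A,B,C$ of height $H$ grown from this process, and any non-empty $D$. As $H\to\infty$, the infimum of $\rho(\tau)$ over admissible $\Phi$ tends to infinity in probability, while $\tilde\rho(\tau)$ is bounded in probability.*

**Proof:** The first claim follows from the strict Jensen inequality $\frac12=\mathbb Ee^{-\alpha\xi}>e^{-\alpha\mu}$.

Within one subtree, number the generations from zero. Let $t_u$ be the time at which branch $u$ ends, and put $a_k=4^{-k}\sum_{|u|=k}e^{2\lambda t_u}$. As $H$ grows, $V$ increases to a limit $V_\infty$. Integrating over generations $0,\dots,k$ gives

$$2\lambda V_\infty\ge a_0-1+\sum_{j=1}^k(a_j-\tfrac12a_{j-1})\ge a_k-1.$$

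By convexity, $a_k\ge2^{-k}e^{2\lambda\bar t_k}$, where $\bar t_k$ is the mean of $t_u$ over generation $k$. This mean is the sum over $j\le k$ of averages of $2^j$ independent lifetimes, so $\bar t_k/k\to\mu$ in $L^1$. As $2\lambda\mu>\log2$, we get $V_\infty=\infty$ almost surely. Apply Lemma A.8(i).

Let $\nu_t$ count the lineages of the subtree at time $t$. By Harris (1963, Chapter VI), $e^{-\alpha t}\nu_t$ is bounded in $L^2$ and converges in probability to a positive limit. A lineage alive at time $t$ has stochastically fewer descendants at time $H$ than two fresh processes of age $H-t$. Hence

$$\mathbb E[\nu_H^2\tilde V]\lesssim\int_0^He^{2\lambda t}e^{\alpha t}e^{2\alpha(H-t)}dt\lesssim e^{2\alpha H}.$$

So $\tilde V$ is bounded in probability. Apply Lemma A.8(iii). ∎

### Supporting Lemmas

#### The slope of the entropic distance

**Lemma A.4.** *(i) For fixed $Q$, the function $h'$ is bounded below by a positive constant on $(0,\infty)$. It is bounded above on $[1,\infty)$, and $h'(z)=O(\log(1/z))$ as $z\to0$.*

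*(ii) Fix $T$ and $Q/K$, and let $K\to0$. Then $h'(H)\sim K\log(1/K)$ for each $H\in(0,T]$. Uniformly in $0<H<T$,*

$$h'(H)-h'(T)\sim K\int_H^Te^{-t}t^{-1}dt.$$

**Proof:** Write $S(t)=S_1(Kt)$, where $S_1$ belongs to the rate matrix $Q/K$. Near zero, each off-diagonal transition probability of this matrix is $s$ times a positive analytic function. Thus $S_1(s)$ is $-p_1(s)\log s$ plus an analytic function, where $p_1(s)=s+O(s^2)$ is the probability of a mismatch. As $s\to0$,

$$S_1'(s)=\log(1/s)+O(1),\qquad S_1''(s)\sim-1/s.$$

Integration by parts in (2) gives

$$h'(z)=e^{-z}S'(z)+\int_0^ze^{-s}S'(s)\,ds,\qquad h''(z)=e^{-z}S''(z).$$

These formulae prove (ii). For (i), note also that $S'\ge0$ by the data processing inequality, and that $S'$ is bounded on $[1,\infty)$ by (3). ∎

#### The pairwise maximum likelihood distance

**Lemma A.5.** *The distance $\hat d$ is admissible, with $\phi(d)=d$. Let $g_d$ be its gradient.*

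*(i) For fixed $Q$, uniformly in $d>0$, we have $g_d(a,b)=\sum_{k\ge1}\gamma_k(d)\psi_k(a)\psi_k(b)+O(1)$ with $|\gamma_k(d)|\lesssim e^{\lambda d}$.*

*(ii) For fixed $T$ and $Q/K$, we have $g_d(a,b)=K^{-1}\mathbf 1\{a\ne b\}+O(1)$ as $K\to0$, uniformly in $0<d\le2T$.*

*(iii) Fix $Q$ and $T$, and let $\Phi$ be $\hat d$ or $2h(\hat d/2)$. For a pair at distance $d$, we have $\mathbb E(\Phi(\hat F)-\phi(d))^2\lesssim1/N$, uniformly in $0<d\le2T$.*

**Proof:** By (3), the mismatch probability $p(d)=\sum_{a\ne b}F_{ab}(d)$ has positive derivative on $[0,\infty)$. So when $\hat F=F(d)$, the unique maximiser is $d$. The second derivative there is $-I(d)<0$, where $I=\sum_{a,b}(F'_{ab})^2/F_{ab}$. The implicit function theorem gives admissibility, with

$$g_d(a,b)=\frac{F'_{ab}(d)}{F_{ab}(d)\,I(d)}.$$

For small $Kd$, the ratio $F'_{ab}/F_{ab}$ is $d^{-1}(1+O(Kd))$ off the diagonal and $O(K)$ on it. Also $I=Kd^{-1}(1+O(Kd))$. This proves (ii), and shows that $g_d=O(1)$ on $(0,1]$ for fixed $Q$. For $d\ge1$, equation (3) gives $I\asymp e^{-2\lambda d}$ and

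$$F'_{ab}/F_{ab}=-\sum_{k\ge1}\lambda_ke^{-\lambda_kd}\psi_k(a)\psi_k(b)+O(e^{-2\lambda d}).$$

This proves (i).

For (iii), recall that $\|\sqrt\mu-\sqrt\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)\le\chi^2(\mu\|\nu)$ for probability vectors. Since $\hat d$ minimises $\mathrm{KL}(\hat F\|F(\cdot))$, the triangle inequality gives

$$\Big(\sqrt{p(\hat d)}-\sqrt{p(d)}\Big)^2\le\Big\|\sqrt{F(\hat d)}-\sqrt{F(d)}\Big\|_2^2\le4\chi^2(\hat F\|F(d)).$$

The right side has mean $4(q^2-1)/N$. Finally, $\phi$ is a Lipschitz function of $\sqrt p$ on $[0,3T]$, because $2\sqrt p\,\phi'/p'$ is bounded by Lemma A.4(i). ∎

#### The error at a short branch

Delta-method variances of interior-branch contrasts are classical (Rzhetsky and Nei, 1992; see also Gronau et al., 2009). The next lemma turns them into posterior errors.

**Lemma A.6.** *Fix a trichotomy $\tau$. Let $r_N(x)$ be the expected mass that a balanced posterior gives, under $\tau_x$, to topologies lacking the split $A\cup B\mid C\cup D$. There is a function $r$ with $\int_0^\infty r(y)\,dy=\rho(\tau)$ such that, for almost every $y>0$,*

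$$\liminf_Nr_N(y/\sqrt N)\ge r(y)/2.$$

*For $\Pi_S$ and $\Pi_B$, we have $r_N(y/\sqrt N)\to r(y)$. Likewise, the probability that average linkage misses the clade $A\cup B$ converges to a function with integral $\tilde\rho(\tau)$.*

**Proof:** On a clock tree, give each internal node of height $z$ the value $\phi(2z)/2$, and each leaf the value zero. Let $\omega_e$ be the drop in value along branch $e$. It is positive on internal branches, and $\phi(d_{ij})$ is the sum of $\omega_e$ along the path from $i$ to $j$.

For any bipartition of the taxa, the sum of $2^{-e_{ij}}$ over ordered pairs that it separates is $1$ if it is a split of $\mathcal U$, and at least $3/2$ otherwise (Chindelevitch et al., 2026, Theorem 2). Let $L_0$ be the score computed from the exact values $\phi(d_{ij})$. It follows that

$$L_0(\mathcal U)\ge\sum_e\omega_e+\tfrac12\sum_{e:\ \mathcal U\text{ lacks the split of }e}\omega_e,\tag{7}$$

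with equality if no split is lacking.

Take $x=y/\sqrt N$. The observed scores converge in probability to the exact scores of $\tau$. By (7) and $\beta\to\infty$, the posterior concentrates on the three resolutions of $\tau$.

Put $\Delta_{AB}=\sum_{i\in A,j\in B}w_iw_j\Phi(\hat F^{ij})$. Up to a common term, the scores of the three resolutions are one quarter of

$$\Delta_{AB}+\Delta_{CD},\qquad\Delta_{AC}+\Delta_{BD},\qquad\Delta_{BC}+\Delta_{AD}.$$

On $\tau$ these sums have the same exact value. Passing to $\tau_x$ lowers the distances between $A$ and $B$ by $2x$, and changes no other distance between different parts.

Subtract the common value and multiply by $\sqrt N/(2\phi'(2H))$. By the central limit theorem for bounded triangular arrays and the delta method, the result converges in law to $(\zeta_1-y,\zeta_2,\zeta_3)$. Here $\zeta$ is a centred Gaussian vector with the covariance of $G$.

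Set $r(y)=\mathbb P(\zeta_1-y>\min(\zeta_2,\zeta_3))$. Equality inside this event has probability zero for all but countably many $y$. When a wrong resolution scores better, the true one has mass at most $1/2$. When $\beta/\sqrt N\to\infty$, its mass tends to zero or one according to the comparison. This gives the stated limits. Moreover, by the symmetry of $\zeta$,

$$\int_0^\infty r(y)\,dy=\mathbb E[\zeta_1-\min_k\zeta_k]=\tfrac12\mathbb E[\max_k\zeta_k-\min_k\zeta_k]=\tfrac14\sum_{k<l}\mathbb E|\zeta_k-\zeta_l|=\rho(\tau).$$

Average linkage recovers any set whose internal similarities all exceed all its similarities to the outside. Indeed, while such a set is in several pieces, merging two of them is preferred to merging one with an outside cluster. With probability tending to one, the similarities within $A$, $B$ and $C$ exceed those between them, which in turn exceed those to $D$. The algorithm then forms all three clusters and merges the most similar pair. The expected similarity of $A$ and $B$ is raised by $2\lambda xe^{-2\lambda H}+O(x^2)$, so the same Gaussian calculation gives $\tilde\rho(\tau)$. ∎

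#### Averaging over the prior

**Lemma A.7.** *Fix $Q$ and $T$, and let $\mathcal E_N^u$ be the error when $u$ is the target branch. For $|u|\ge2$, every balanced posterior satisfies*

$$\liminf_N\sqrt N\mathcal E_N^u\ge\tfrac12\mathbb E\rho(\tau^u).$$

*For $\Pi_S$ and $\Pi_B$, the limit exists and equals $\mathbb E\rho(\tau^u)$. For these two posteriors, $\sqrt N$ times the expected mass of all wrong topologies has upper limit at most $\sum_{|u|\ge2}\mathbb E\rho(\tau^u)$.*

*For $|u|\ge1$, $\sqrt N$ times the probability that average linkage misses the clade of $u$ tends to $\mathbb E\tilde\rho(\tau^u)$. Finally, $\sum_u\mathbb En_u^2<\infty$.*

**Proof:** Define $r_N$ from $\tau^u$, with $r_N(x)=0$ for $x\ge H$. Then

$$\sqrt N\mathcal E_N^u=\mathbb E\int_0^\infty e^{-y/\sqrt N}r_N(y/\sqrt N)\,dy.$$

Fatou's lemma and Lemma A.6 give the lower bound.

For $\Pi_S$ and $\Pi_B$, put $\eta=\sum_{i<j}|\Phi(\hat F^{ij})-\phi(d_{ij})|$. Each score is within $\eta/2$ of its exact value. Given the tree, $\mathbb E\eta^2\lesssim n^4/N$ by Lemma A.5(iii). Also $\omega_u\gtrsim\xi_u$, since $\phi'$ is bounded below.

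By (7), when $\eta\le\omega_u/4$, every topology lacking the split of $u$ scores at least $\omega_u/4$ worse than the truth. There are at most $(2n)^n$ topologies, and $\beta\ge\sqrt N$ for large $N$. Chebyshev's inequality therefore gives, for some $c>0$,

$$r_N(y/\sqrt N)\lesssim\min\{1,\ n_u^4y^{-2}+(2n_u)^{n_u}e^{-cy}\}.\tag{8}$$

The integral of the right side over $y$ is $O(n_u^2)$.

Now $n_u\le n+n'+n''$, where $n'$ and $n''$ are the sizes at age $T$ of the subtrees started by $u0$ and $u1$. These two sizes are independent of the event that $u$ begins before $T$. Exactly $2n-2$ branches begin before $T$, and Yule populations have moments of all orders. Hence $\sum_u\mathbb En_u^2<\infty$, and dominated convergence applies to each $u$ and to the sum over $|u|\ge2$.

The only remaining non-trivial split is the one across the root, present when branches $0$ and $1$ are both internal. Its length $x=\xi_0+\xi_1$ is at most $2T$ and has density at most $x$. The bound (8) holds with the number of leaves obtained by setting $\xi_0=\xi_1=0$. The extra factor $x=y/\sqrt N$ makes this contribution $o(N^{-1/2})$, again by dominated convergence.

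Average linkage recovers the clade of $u$ if every similarity is within $c\xi_u$ of its mean, for a suitable $c>0$. Chebyshev's inequality then bounds its error by a multiple of $\min\{1,n_u^2y^{-2}\}$, and the same argument applies. ∎

#### The variance of a contrast

The covariance formula below is a continuous-time form of the flow calculation of Evans et al. (2000), Mossel and Peres (2003) and Roch (2009). We use it to bound the variance from below, uniformly in $\Phi$.

**Lemma A.8.** *The following hold with constants depending only on $Q$.*

*(i) For every admissible $\Phi$, we have $\rho(\tau)\gtrsim\sqrt{V_AV_B}$.*

*(ii) For $\Phi=\hat d$ and any two subtrees $A,B$ hanging from the same node, $\mathbb EY_{AB}^2\lesssim(1+V_A)(1+V_B)$.*

*(iii) The constant $\tilde\rho(\tau)$ is at most a multiple of the sum of $\big((1+\tilde V_A)(1+\tilde V_B)\big)^{1/2}$ and the corresponding terms for $A,C$ and $B,C$.*

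**Proof:** Condition on the state $X_v$ at the top of a weighted subtree. For a function $f$ on states, sum $P(H-t)f$ over the lineages at time $t$, with their weights. This is a martingale in $t$ ending at $\sum_iw_if(X_i)$, and it jumps only at substitutions. Its quadratic variation gives

$$\operatorname{Var}\Big(\sum_iw_if(X_i)\,\Big|\,X_v\Big)=\int_0^HZ_t\sum_aP_{X_va}(t)\sum_bQ_{ab}\big(f_t(b)-f_t(a)\big)^2dt,\qquad f_t=P(H-t)f.$$

All off-diagonal rates are positive, so the innermost sum is $\asymp\operatorname{Var}_\pi(f_t)$ for every $a$.

Put $\Psi_k^A=\sum_{i\in A}w_i\psi_k(X_i)$. In the order of quadratic forms, the conditional covariance matrix $\Sigma_A$ of $(\Psi^A_k)_{k\ge1}$ therefore satisfies

$$\Sigma_A\asymp\operatorname{diag}(\Lambda_k^A),\qquad\Lambda_k^A=\int_0^HZ_t^Ae^{-2\lambda_k(H-t)}dt.$$

Since $\lambda_k\ge\lambda$,

$$e^{-2\lambda_kH}V_A\le\Lambda_k^A\le e^{-2\lambda H}V_A.\tag{9}$$

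The conditional mean of $\Psi_k^A$ is $e^{-\lambda_kH}\psi_k(X_v)$, so its conditional second moment is $O(e^{-2\lambda H}(1+V_A))$. Different parts are conditionally independent. This proves (iii) and, with Lemma A.5(i), also (ii).

For (i), expand $g_{2H}(a,b)=\sum_{k,l\ge0}g_{kl}\psi_k(a)\psi_l(b)$. Let

$$W=\sum_{k,l\ge1}g_{kl}\big(\Psi_k^A-\mathbb E[\Psi_k^A\mid X_v]\big)\big(\Psi_l^B-\mathbb E[\Psi_l^B\mid X_v]\big).$$

Given $X_v$, this variable is orthogonal to every function that omits the leaves of $A$ or omits the leaves of $B$. Thus it is centred, and uncorrelated with $Y_{AB}-W$, $Y_{CD}$, $Y_{AC}$ and $Y_{BD}$. Writing $\mathbf g=(g_{kl})_{k,l\ge1}$, we obtain

$$\operatorname{Var}(Y_{AB}+Y_{CD}-Y_{AC}-Y_{BD})\ge\mathbb EW^2=\mathbb E\operatorname{tr}(\mathbf g^{\top}\Sigma_A\mathbf g\Sigma_B)\gtrsim\sum_{k,l\ge1}g_{kl}^2\Lambda_k^A\Lambda_l^B.$$

By (9), the last sum is at least $V_AV_B\sum_{k\ge1}g_{kk}^2e^{-4\lambda_kH}$. On the other hand, the chain rule and (3) give

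$$\phi'(2H)=-\sum_{k\ge1}\lambda_kg_{kk}e^{-2\lambda_kH}.$$

By the Cauchy–Schwarz inequality, the variance is $\gtrsim V_AV_B\,\phi'(2H)^2$. Substitute this in (4). ∎

#### Balanced and equal weights on a Yule tree

**Lemma A.9.** *For a Yule subtree of height $H$ grown from one lineage, with absolute constants,*

$$\big(\mathbb E\sqrt V\big)^2\asymp\mathbb EV=J_H(2\lambda-\tfrac12)-1,\qquad\Big(\mathbb E\sqrt{1+\tilde V}\Big)^2\lesssim J_H(2\lambda-1).$$

**Proof:** A split replaces a balanced weight $w$ by two weights $w/2$. Summing over the lineages at time $t$ therefore gives

$$\mathbb E\sum w^s=\exp\{(2^{1-s}-1)t\}.$$

Taking $s=2$ gives $\mathbb EV$ and shows that $\mathcal M_t=e^{t/2}Z_t$ is a martingale of mean one. It is an additive martingale of the kind studied by Biggins (1992), and we bound it directly.

Its jumps have size $e^{t/2}w^2/2$, and it has no continuous martingale part. Take $p=5/4$. The Burkholder–Davis–Gundy inequality and the subadditivity of $z^{p/2}$ give

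$$\mathbb E|\mathcal M_t-1|^p\lesssim\mathbb E\sum_{s\le t}|\Delta\mathcal M_s|^p\le\int_0^t\exp\big\{(\tfrac58+2^{-3/2}-1)s\big\}\,ds.$$

This is bounded because $2^{-3/2}<3/8$.

The variable $U=V/\mathbb EV$ is an average of the $\mathcal M_t$ with deterministic weights, so $\mathbb EU^{5/4}\lesssim1$. Hölder's inequality gives

$$1=\mathbb EU\le(\mathbb EU^{1/2})^{1/3}(\mathbb EU^{5/4})^{2/3}.$$

Hence $\mathbb EU^{1/2}\gtrsim1$. The reverse bound is Jensen's inequality.

For equal weights, condition on the whole process $(\nu_t)$ of lineage counts. Each split falls on a uniformly chosen lineage, so the shares of descendants of the $k=\nu_t$ lineages at time $t$ follow a Pólya urn. They are martingales with a Dirichlet$(1,\dots,1)$ limit. By Jensen's inequality, the conditional mean of $\tilde Z_t$ is at most $2/(k+1)$. With $\Theta=\sup_te^t/\nu_t\ge1$, it follows that

$$\mathbb E\sqrt{1+\tilde V}\le\sqrt{2J_H(2\lambda-1)}\;\mathbb E\sqrt\Theta.$$

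Finally, $f(k)=\Gamma(k-\frac34)/\Gamma(k)\asymp k^{-3/4}$ satisfies $k(f(k+1)-f(k))=-\frac34f(k)$. So $e^{3t/4}f(\nu_t)$ is a positive martingale. The maximal inequality gives $\mathbb P(\Theta>z)\lesssim z^{-3/4}$, and hence $\mathbb E\sqrt\Theta<\infty$. ∎

#### Bounds for the exact posterior

**Lemma A.10.** *(i) Suppose a possibly randomised estimator recovers a function of $\mathcal T$ with error probability $\varepsilon$. Then a draw from $\Pi_F$ recovers it with error probability at most $2\varepsilon$.*

*(ii) Every rule has $\mathcal C(\Pi)\gtrsim1$, uniformly in $T\ge1$. For fixed $Q/K$, the bound is also uniform in $K\le1$.*

*(iii) For a fixed two-state symmetric model, every rule has $\mathcal C(\Pi)\gtrsim e^{(2\lambda-1)T}$.*

**Proof:** (i) This is the standard exchangeability argument. The posterior draw and the data have the same joint law as $\mathcal T$ and the data. So the estimator disagrees with each of the two trees with probability $\varepsilon$.

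(ii) Fix $b>0$ and take $N$ large. Consider the event that $\xi_0\in[\frac14,\frac12]$, that $x=\xi_{00}\le b/\sqrt N$, and that no other branching occurs before time 1. It has probability $\gtrsim b/\sqrt N$.

On this event, four independent and identically distributed subtrees grow from time 1. Call them $A,B,C,D$, with $A\cup B$ the target clade. Exchanging the labelled subtrees $B$ and $C$ preserves the prior and produces an incompatible target split. For each such pair of trees, the two errors of any rule sum to at least one minus the total variation distance between the laws of the alignments.

Let $p_x$ be the law of the four states at time 1. Both trees of a pair have the same law at $x=0$. We claim that $\chi^2(p_x\|p_0)\lesssim x^2$. For fixed $Q$, this follows from smoothness and positivity.

For uniformity in $K\le1$, take a pattern with $k$ distinct states. Every term in Felsenstein's sum for it has at least $k-1$ off-diagonal transition factors. Each such factor and its time derivative are $O(K)$, so $|p_x-p_0|\lesssim xK^{k-1}$ at this pattern. Placing its most frequent state at the centre of the star requires at most $2(k-1)$ changes, so $p_0\gtrsim K^{2(k-1)}$. The claim follows.

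By data processing, Pinsker's inequality and the triangle inequality, the total variation distance between the two alignments is $O(x\sqrt N)$. It is below $1/2$ when $b$ is a small constant. This proves (ii).

(iii) Code the states as $\pm1$. At one site, let $m_A$ be the conditional mean of the state at the top of $A$ given the leaves of $A$, and put $I_A=\mathbb Em_A^2$. As in Evans et al. (2000),

$$I_A\le|A|\,e^{-2\lambda(T-1)}.\tag{10}$$

To check this, note that a branch of length $t$ multiplies $I$ by $e^{-2\lambda t}$. At a node, conditional means $m_1,m_2$ combine to $(m_1+m_2)/(1+m_1m_2)$. Their joint law has density $1+m_1m_2$ relative to the product of their symmetric marginal laws. Averaging over signs, the new value of $I$ is the expectation under this product of

$$\frac{m_1^2+m_2^2-2m_1^2m_2^2}{1-m_1^2m_2^2}\le m_1^2+m_2^2.$$

Induction gives (10).

Relative to the product of the laws of the four subtrees, one site has density

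$$\sum_{s\in\{\pm1\}^4}p_x(s)\,(1+s_Am_A)(1+s_Bm_B)(1+s_Cm_C)(1+s_Dm_D).$$

At $x=0$ this is at least $16\min_sp_0(s)\gtrsim1$. The one-dimensional marginals of $p_x$ do not depend on $x$. So the change in the density consists of products of at least two of the variables $m$, with coefficients $O(x)$. As $|m|\le1$, the $\chi^2$-divergence for one site is $O\big(x^2\max(I_A,I_B,I_C,I_D)^2\big)$.

Restrict the event in (ii) by requiring each subtree to have at most $2e^{T-1}$ leaves. This restriction is invariant under the exchange and has probability at least $1/16$, by Markov's inequality. By (10), the total variation distance is then $O(x\sqrt N\,e^{-(2\lambda-1)T})$. We may therefore take $b$ to be a small multiple of $e^{(2\lambda-1)T}$. ∎
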